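# Sharp Convergence Conditions for a Dissipative Dynamical System with Non-Lipschitz Gradient-Driven Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider, in a real Hilbert space, the system

$$\ddot x(t)+\lambda\dot x(t)+\nabla f(\dot x(t))+\nabla\Phi(x(t))=0 .$$

Here $\lambda>0$, the functions $f,\Phi$ are convex and of class $C^1$, $\min f=f(0)=0$, and $\Phi$ has minimizers. On bounded sets, $\nabla\Phi$ is Lipschitz and $\nabla f$ is Hölder continuous of exponent $l\in(0,1]$. Suppose that $\Phi$ grows at least like the $m$-th power of the distance to its minimizers, $m\ge2$. We prove that all trajectories converge strongly if $l>(m-1)/(m+1)$. For every other pair $(l,m)$ we construct a planar example, with $\Phi$ coercive and $f$ even, in which an open set of initial states gives nonconvergent trajectories. Without the growth condition, we construct for every $l<1$ a planar example in which $\Phi(x(t))$ does not even tend to $\min\Phi$. This cannot happen if $\Phi$ is coercive, if $f$ is even, or if $l=1$.

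**Keywords:** dissipative dynamical systems, nonlinear damping, asymptotic behavior, convex minimization, counterexamples.

**AMS Subject Classification:** 34D05; 34G20; 37N40; 90C25.

## 1 Introduction

Throughout, $H$ is a real Hilbert space with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We are concerned with the equation

$$(GD)\qquad \ddot x(t)+\lambda\dot x(t)+\nabla f(\dot x(t))+\nabla\Phi(x(t))=0,$$

where $\lambda>0$, the functions $f,\Phi:H\to\mathbb R$ are convex and of class $C^1$, and $\min f=f(0)=0$. We always assume that $\Phi$ is bounded from below, and that on bounded sets $\nabla f$ is bounded and $\nabla\Phi$ is Lipschitz.

For $f=0$ this is Polyak's heavy ball with friction [4, 12]. Alvarez [1] proved that its trajectories minimize $\Phi$, and that they converge weakly whenever $\Phi$ has a minimizer. Wu and Xue [13] obtained both conclusions for $(GD)$ when $\Phi$ is coercive, $f$ is of class $C^2$ with gradient Lipschitz on bounded sets, and $|\nabla f(v)|\le c|v|^2$ near the origin. They also gave decay rates under a uniform convexity condition of order $m$.

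The system is well posed without this regularity of $f$, and the term $\nabla f(\dot x)$ only adds dissipation. One may therefore expect the conclusions of [13] to hold for every differentiable $f$. Indeed, loss of convergence for convex potentials is usually associated with damping that is too weak, either degenerate at zero velocity (see [3]) or vanishing in time [7, 10, 11]. Bolte and Pauwels [6] gave planar counterexamples for several first-order methods, including flows in a degenerate position-dependent metric. The convergence theorems based on the Łojasiewicz inequality that we know of, such as those in [3, 5], use comparable upper and lower bounds on the damping near the origin. We know of no earlier example in which adding friction that vanishes at rest to the convex heavy ball destroys convergence or minimization in the plane.

We show that both can be destroyed, and we find the exact threshold for convergence. Suppose that $\Phi$ grows at least like $\operatorname{dist}(x,\operatorname{Argmin}\Phi)^m$, with $m\ge2$. Suppose also that $\nabla f$ has modulus of continuity $\gamma$, where $\gamma$ satisfies the mild regularity condition (4.1). If $\dim H\ge2$, then all trajectories of all such systems converge if and only if

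$$\int_0^1\gamma(s)^{\frac{m+1}{2(m-1)}}\,s^{-3/2}\,ds<\infty. \tag{1.1}$$

For $\gamma(s)=s^l$ this reads $l>(m-1)/(m+1)$. When (1.1) fails, we obtain planar trajectories that accumulate on a whole segment of minimizers of a coercive potential. If the growth condition is dropped, this happens with a $C^\infty$ potential for every non-Lipschitz $\gamma$ satisfying (4.1). Thus some hypothesis on $f$ beyond convexity and differentiability, such as those of [13], is indispensable. Our convergence results do not cover a Lipschitz $\nabla f$ combined with an arbitrary convex potential.

For the minimizing property, we remove the additional hypotheses on $f$ from [13, Theorem 3]. We also remove coercivity when $f$ is even or $\nabla f$ is Lipschitz near the origin. For each $l<1$, however, there is a planar system with $l$-Hölder $\nabla f$ and $\min\Phi=0$ that has trajectories with $\lim\Phi(x(t))\ge1/2$.

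Section 2 explains the mechanism behind the examples. Section 3 treats minimization. Section 4 contains the convergence criterion, the examples showing its necessity, and decay rates.

## 2 The Mechanical Interpretation

This section is heuristic and is not used in the proofs.

A friction law that resists one direction much more than another acts like a keel. Let a ball in the plane be pushed downwards by a small force $F=\rho'(x_2)$, and let the resistance to descent at speed $s$ be about $\gamma(s)\gg s$. The ball then sinks at speed $s\approx\gamma^{-1}(F)$ and receives the power $Fs$.

Horizontal motion meets only viscous resistance. A slight tilt of the keel can therefore spend a fixed fraction of this power on a horizontal velocity of order $\sqrt{Fs}$. The total drift is of order

$$\int\Big(\frac{\rho'(x_2)}{\gamma^{-1}(\rho'(x_2))}\Big)^{1/2}dx_2 .$$

For $\rho(y)=|y|^m/m$ this integral diverges exactly when (1.1) fails. If the tilt changes sign at a sequence of ever smaller speeds, the ball drifts back and forth forever.

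If the friction is not even, it can also act as a ratchet. It can then guide the ball to infinity almost along a level curve of $\Phi$, with a small total loss of energy.

## 3 Minimization Results

Our standing assumptions are the following.

$(\mathcal B_\Phi)$ $\Phi$ is convex, of class $C^1$ and bounded from below, and $\nabla\Phi$ is Lipschitz on bounded sets.

$(\mathcal B_f)$ $f$ is convex and of class $C^1$, $\min f=f(0)=0$, and $\nabla f$ is bounded on bounded sets.

Put $\psi(v)=\frac\lambda2|v|^2+f(v)$, so that $(GD)$ reads $\ddot x+\nabla\psi(\dot x)+\nabla\Phi(x)=0$. Under these assumptions, [3, Theorem 3.3] gives for every initial state a unique global solution with locally Lipschitz velocity. Since $\nabla\psi$ is continuous, the solution is of class $C^2$.

The energy $E=\frac12|\dot x|^2+\Phi(x)$ satisfies

$$-\dot E=D:=\langle\nabla\psi(\dot x),\dot x\rangle\ge\lambda|\dot x|^2+f(\dot x). \tag{3.1}$$

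Hence $E$ decreases to a limit $E_\infty$. With $e=E(0)-\inf\Phi$, we have

$$\int_0^\infty D\,dt\le e,\qquad |\dot x(t)|\le\sqrt{2e},\qquad |x(t)-x(0)|\le\sqrt{et/\lambda}. \tag{3.2}$$

The gradient structure of the damping enters through the convexity inequality

$$\langle\nabla\psi(\dot x(t)),w\rangle\le D(t)+\psi(w)\qquad\text{for all }w\in H. \tag{3.3}$$

**Theorem 1.** *Assume $(\mathcal B_\Phi)$, $(\mathcal B_f)$ and one of the following conditions:*

*(i) the trajectory $x(\cdot)$ is bounded, which is the case if $\Phi$ is coercive;*

*(ii) there is $M>0$ such that $f(-v)\le M(f(v)+|v|^2)$ for $|v|\le1$.*

*Then $E(t)$ and $\Phi(x(t))$ tend to $\inf\Phi$. Condition (ii) holds if $f$ is even, or if $|\nabla f(v)|\le C|v|$ near the origin.*

*Proof.* We start as in [1]. Fix $z\in H$ and $t_0\ge0$. The convexity of $\Phi$ and $(GD)$ give

$$E-\Phi(z)\le\tfrac32|\dot x|^2-\frac{d}{dt}\langle\dot x,x-z\rangle+\langle\nabla\psi(\dot x),z-x\rangle .$$

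Averaging and using (3.1) and (3.2), we get

$$E_\infty-\Phi(z)\le\limsup_{T\to\infty}\frac1T\int_{t_0}^T\langle\nabla\psi(\dot x),z-x\rangle\,dt. \tag{3.4}$$

By (3.3), $r|\nabla\psi(\dot x)|\le D+\sup_{|w|\le r}\psi(w)$ for every $r>0$. The supremum is $o(r)$ as $r\to0$, so

$$\frac1T\int_0^T|\nabla\psi(\dot x)|\,dt\to0. \tag{3.5}$$

In case (i), the right side of (3.4) is therefore zero.

In case (ii), since $\dot x$ is bounded, (3.1) gives a constant $M_1$ with $\psi(-\dot x)\le M_1D$. Applying (3.3) with $w=-\dot x(\tau)$ and integrating in $\tau$, we obtain, for $t_0\le t\le T$,

$$\langle\nabla\psi(\dot x(t)),x(t_0)-x(t)\rangle\le TD(t)+M_1\int_{t_0}^\infty D\,d\tau .$$

Together with (3.5), this bounds the right side of (3.4) by $(1+M_1)\int_{t_0}^\infty D$, which tends to zero as $t_0\to\infty$.

In both cases $E_\infty\le\Phi(z)$ for every $z$. Since $\inf\Phi\le\Phi(x(t))\le E(t)$, the proof is complete. □

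The next theorem shows that the Lipschitz bound in Theorem 1 cannot be replaced by any Hölder bound.

**Theorem 2.** *Let $\lambda>0$ and $0<l<1$. There are compact convex sets $Z,K\subset\mathbb R^2$, both containing $0$, with the following property. Put*

$$f(v)=\frac1{1+l}\operatorname{dist}(v,Z)^{1+l},\qquad \Phi(x)=\max_{p\in K}\Big(\langle p,x\rangle-\tfrac12|p|^2\Big).$$

*Then $(\mathcal B_f)$ and $(\mathcal B_\Phi)$ hold, $\nabla f$ is $l$-Hölder and $\nabla\Phi$ is Lipschitz on $\mathbb R^2$, and $\min\Phi=\Phi(0)=0$. For a nonempty open set of initial states, the trajectory of $(GD)$ is unbounded and*

$$\lim_{t\to\infty}\Phi(x(t))\ge\tfrac12 .$$

*Proof.* Let $\Pi$ denote the metric projection. We have $\nabla\Phi=\Pi_K$, and $\nabla f(v)=|w|^{l-1}w$ with $w=v-\Pi_Zv$. This gives the stated regularity.

**Step 1. The sets.** Define

$$\theta_k=2^{-k},\qquad \delta_k=2^{-k^3},\qquad r_k=4^k\delta_{k-1},\qquad T_k=16\lambda\delta_k^{-2},$$

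$$u_k=(1,\theta_k),\qquad w_k=\delta_ku_k/\lambda,\qquad \xi_k=(r_k\theta_k+\delta_k,\,-r_k).$$

Note that $|\xi_k|\le2r_k$ and $|w_k|\le2\delta_k/\lambda$. Choose $k_0\ge5$ so large that, for all $k\ge k_0-1$,

$$r_{k+1}\le r_k\le\theta_k,\qquad |w_k|<\tfrac12,\qquad 20\,r_{k+2}\le\tfrac14\delta_k, \tag{3.6}$$

$$4r_k\Big(\frac{2\delta_{k+1}}{\lambda}T_k+4T_k^{\,l/(1+l)}\Big)\le\theta_k. \tag{3.7}$$

Inequality (3.7) holds for large $k$ because $r_k\delta_{k+1}\delta_k^{-2}=2^{-4k}$ and $2l/(1+l)<1$. Set

$$Z=\operatorname{conv}\big(\{0\}\cup\{w_j:j\ge k_0\}\big),\qquad K=\operatorname{conv}\big(\{0\}\cup\{-\xi_j:j\ge k_0\}\big).$$

These are convex hulls of compact planar sets, so they are compact. From now on all indices of $\xi_j$ and $w_j$ are at least $k_0$.

We have $\langle\xi_k,u_j\rangle=r_k(\theta_k-\theta_j)+\delta_k$. Consequently

$$\langle\xi_j,u_k\rangle\ge\delta_k\quad\text{and}\quad\langle\xi_{k+1},u_j\rangle\le-2^k\delta_k\qquad\text{for }j\le k. \tag{3.8}$$

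Put $\zeta_k=\xi_k+\theta_k\xi_{k+1}$. The second inequality in (3.8) and the identity $\langle\xi_k,u_k\rangle=\delta_k$ show that $\langle\zeta_k,w_j\rangle\le0$ for $j\le k$. Since $|\zeta_k|\le4r_k$, it follows that

$$\langle\zeta_k,v\rangle\le4r_k\Big(\frac{2\delta_{k+1}}\lambda+\operatorname{dist}(v,Z)\Big)\qquad\text{for all }v\in\mathbb R^2. \tag{3.9}$$

**Step 2. Two estimates along a trajectory.** Write $L_j(x)=-\langle\xi_j,x\rangle$. Consider the initial states satisfying

$$|x(0)|<2/\delta_{k_0-1},\qquad E(0)<2,\qquad L_{k_0}(x(0))>\tfrac34 .$$

They form an open set. It contains the state $x(0)=(0,1/r_{k_0})$, $\dot x(0)=0$, because $\Phi\le\sup_jL_j=1$ at that point. Fix a trajectory starting in this set.

By (3.2), $|x(t)|\le10/\delta_k$ for $t\le2T_k$ and $k\ge k_0-1$. So (3.6) gives

$$|L_j(x(t))|\le\tfrac14\qquad\text{for }t\le2T_k,\ j\ge k+2. \tag{3.10}$$

By (3.1) and (3.2), $\int_0^\infty\operatorname{dist}(\dot x,Z)^{1+l}dt\le4$. Integrate (3.9) with $v=\dot x$, and use Hölder's inequality and (3.7). We get, for $k\ge k_0$ and $t'\le t\le t'+T_k$,

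$$(L_k+\theta_kL_{k+1})(x(t))\ge(L_k+\theta_kL_{k+1})(x(t'))-\theta_k. \tag{3.11}$$

**Step 3. Induction.** Let $a_k=\frac12+8\theta_k$, so that $a_{k+1}=a_k-4\theta_k$ and $a_k\le\frac34$. We claim that for each $k\ge k_0$ there is a time $t_k\le2T_{k-1}$ with

$$L_k(x(t_k))\ge a_k .$$

We take $t_{k_0}=0$. Given $t_k$, let $I=[t_k,t_k+T_k]\subset[0,2T_k]$. Suppose, for a contradiction, that $L_{k+1}(x(t))<a_{k+1}$ throughout $I$.

By (3.10) with $k-1$ in place of $k$, we have $L_{k+1}(x(t_k))\ge-\frac14$. So (3.11) and (3.10) give, for $t\in I$,

$$L_k(x(t))\ge a_k-2\theta_k=a_{k+1}+2\theta_k,\qquad L_j(x(t))\le a_{k+1}\quad(j>k).$$

The point $\pi=\nabla\Phi(x(t))=\Pi_Kx(t)$ maximizes $\langle\cdot,x'\rangle$ over $K$, where $x'=x(t)-\pi$. For $j\ge k$, replacing $x(t)$ by $x'$ changes $L_j$ by at most $4r_kr_{k_0}<\theta_k$. Hence $L_k(x')$ is positive and exceeds every $L_j(x')$ with $j>k$. It follows that $-\pi$ is a convex combination of $\xi_{k_0},\dots,\xi_k$. By (3.8),

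$$\langle-\nabla\Phi(x(t)),w_k\rangle\ge\delta_k^2/\lambda\qquad\text{on }I.$$

On the other hand, $f(w_k)=0$, so $\psi(w_k)\le3\delta_k^2/(4\lambda)$. Taking the scalar product of $(GD)$ with $w_k$ and using (3.3), we obtain

$$\frac{\delta_k^2}{4\lambda}\le\langle\ddot x,w_k\rangle+D\qquad\text{on }I .$$

Integration over $I$ yields $4\le4|w_k|+2$, which contradicts (3.6). Thus there is $t_{k+1}\in I$ with $L_{k+1}(x(t_{k+1}))\ge a_{k+1}$, and the claim follows.

**Step 4. Conclusion.** We have $|x(t_k)|\ge1/(4r_k)\to\infty$, so the trajectory is unbounded and $t_k\to\infty$. Moreover,

$$E(t_k)\ge\Phi(x(t_k))\ge a_k-\tfrac12|\xi_k|^2\ge\tfrac12 .$$

Hence $E_\infty\ge\frac12$. Finally, $\dot x\in L^2(0,\infty)$, and $\ddot x$ is bounded because $\nabla\Phi$ takes values in $K$. Therefore $\dot x(t)\to0$ and $\Phi(x(t))\to E_\infty$. □

## 4 Strong Convergence Results

We call a continuous function $\gamma:[0,\infty)\to[0,\infty)$ an *admissible modulus* if $\gamma(0)=0$, $\gamma$ is positive and of class $C^1$ on $(0,\infty)$, and for some $c_0\in(0,1]$,

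$$c_0\gamma(s)\le s\gamma'(s)\le\gamma(s)\qquad(s>0). \tag{4.1}$$

Then $\gamma$ is an increasing bijection, $\gamma(s)/s$ is nonincreasing, and $\gamma(s)/s^{c_0}$ is nondecreasing. Examples are $s^l$ with $0<l\le1$, and $s\log(\mathrm e+1/s)$.

We say that $\nabla f$ *has modulus* $\gamma$ if on each bounded set $|\nabla f(v)-\nabla f(w)|\le C\gamma(|v-w|)$ for some $C$. For the positive result we need only the following consequence.

$(\mathcal B_f^\gamma)$ There is $c_1>0$ such that $|\nabla f(v)|\le c_1\gamma(|v|)$ for $|v|\le1$.

Write $S=\operatorname{Argmin}\Phi$ and $d(x)=\operatorname{dist}(x,S)$. For $m\ge2$, the growth condition is as follows.

$(\mathcal B_\Phi^m)$ $S\ne\emptyset$, and there is $\alpha>0$ such that $\Phi(x)-\min\Phi\ge\alpha\,d(x)^m$ whenever $d(x)\le1$.

The uniform convexity condition of [13] implies $(\mathcal B_\Phi^m)$ with $S$ a single point. Here $S$ may be unbounded.

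**Theorem 3.** *Let $\gamma$ be admissible and $m\ge2$. Assume $(\mathcal B_f)$, $(\mathcal B_\Phi)$, $(\mathcal B_f^\gamma)$ and $(\mathcal B_\Phi^m)$. Then $E(t)\to\min\Phi$ along every trajectory. If (1.1) holds, every trajectory has finite length and converges strongly to a point $x_\infty\in S$.*

*If $\gamma(s)=s^l$ and $(l,m)\ne(1,2)$, put $\beta=ml/(m-1-l)$. Then*

$$E(t)-\min\Phi=O(t^{-\beta}),\qquad\text{and}\qquad |x(t)-x_\infty|=O\big(t^{-(\beta-1)/2}\big)\ \text{ if }\beta>1. \tag{4.2}$$

*For $(l,m)=(1,2)$ both quantities decay exponentially.*

*Proof.* We combine (3.3) with the classical multiplier method for damped equations (see [8, 9]). We may assume that $\min\Phi=0<E(0)$.

By convexity, $\Phi(x)\ge\alpha d(x)$ when $d(x)\ge1$. So $d(x(t))$ is bounded, and $d(x)\le(\Phi(x)/\alpha)^{1/m}$ whenever $\Phi(x)\le\alpha$.

**Step 1. An estimate on time intervals.** Put $z=x-\Pi_Sx$. The map $\mathrm{Id}-\Pi_S$ is nonexpansive, so $|\dot z|\le|\dot x|$ almost everywhere. Also $\langle\nabla\Phi(x),z\rangle\ge\Phi(x)$. Therefore

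$$E\le\tfrac32|\dot x|^2-\langle\nabla\psi(\dot x),z\rangle-\frac d{dt}\langle\dot x,z\rangle\qquad\text{a.e.}$$

By $(\mathcal B_f^\gamma)$ there is $c_2>0$ such that $\psi(w)\le c_2s\gamma(s)$ for $|w|\le s\le1$. Suppose that $|z|\le R$ on $[t',t'']$. Inequality (3.3) with $w=-sz/R$ gives

$$-\langle\nabla\psi(\dot x),z\rangle\le\frac RsD+c_2R\gamma(s).$$

Integrating, we find for every $s\in(0,1]$ that

$$(t''-t')\big(E(t'')-c_2R\gamma(s)\big)\le\Big(\frac3{2\lambda}+\frac Rs\Big)E(t')+2R\sqrt{2E(t')}. \tag{4.3}$$

Take $t'=0$, let $t''\to\infty$, and then let $s\to0$. This shows that $E_\infty=0$.

**Step 2. Dyadic energy levels.** For large $j$, let $t_j$ be the first time at which $E=e_j:=2^{-j}$, and let $I_j=[t_j,t_{j+1}]$. Put $R_j=(e_j/\alpha)^{1/m}$, and define $s_j\in(0,1]$ by

$$\gamma(s_j)=\frac{e_j}{4c_2R_j}=c\,e_j^{(m-1)/m}.$$

Since $s_j\le\gamma(s_j)/\gamma(1)$ and $m\ge2$, we have $s_j\le Ce_j^{1/2}\le C'R_j$. Thus (4.3) gives

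$$|I_j|\le C\big(1+R_j/s_j+R_je_j^{-1/2}\big)\le C'R_j/s_j. \tag{4.4}$$

Write $\mu=\frac{m+1}{2(m-1)}$. By (3.1) and the Cauchy–Schwarz inequality,

$$\int_{I_j}|\dot x|\,dt\le\big(e_j|I_j|/\lambda\big)^{1/2}\le C\gamma(s_j)^\mu s_j^{-1/2}. \tag{4.5}$$

Moreover $s_{j+1}/s_j\le\gamma(s_{j+1})/\gamma(s_j)=2^{-(m-1)/m}$, so

$$\gamma(s_j)^\mu s_j^{-1/2}\le C\int_{s_{j+1}}^{s_j}\gamma(s)^\mu s^{-3/2}\,ds .$$

If $\sup_jt_j$ is finite, the trajectory is at rest after that time. Hence (1.1) implies that the length is finite. The limit lies in $S$ because $E_\infty=0$.

**Step 3. Rates.** For $\gamma(s)=s^l$ and $(l,m)\ne(1,2)$, estimates (4.4) and (4.5) become

$$|I_j|\le Ce_j^{-1/\beta},\qquad\int_{I_j}|\dot x|\,dt\le Ce_j^{(1-1/\beta)/2}.$$

Summing the first bound gives $t_{j+1}\le Ce_j^{-1/\beta}$, and (4.2) follows. For $(l,m)=(1,2)$ the lengths $|I_j|$ are bounded, which gives exponential decay. □

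*Remark 1.* For $l=1$ and $m>2$, the exponent $2/(m-2)$ of [13, Theorem 5] becomes $m/(m-2)$. This is the decay of the explicit solution in [13, Example 1]. The rate itself is known for linear damping [5, 8]; our concern here is the non-Lipschitz range.

We now construct the friction described in Section 2. Let $\gamma$ be admissible, and put

$$\phi(s)=\int_0^{|s|}\gamma(\tau)\,d\tau,\qquad b=\sqrt\phi .$$

Fix an odd function $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)=1$. Let $\sigma\in C^2(\mathbb R)$ satisfy $|\sigma|,|\sigma'|,|\sigma''|\le1$. Define $Q(v_1,0)=0$ and

$$Q(v)=\operatorname{sgn}(v_2)\,\sigma(\log|v_2|)\,\phi(v_2)\,\chi\Big(\frac{v_1}{b(v_2)}\Big)\qquad(v_2\ne0).$$

**Lemma 1.** *There is $\varepsilon>0$, independent of $\sigma$, such that*

$$f(v)=\tfrac12v_1^2+\phi(v_2)+\varepsilon Q(v)$$

*is even, satisfies $(\mathcal B_f)$, and has a gradient with modulus $\gamma$. Moreover, for $s>0$ and $v_1\in\mathbb R$,*

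$$|\partial_2f(v_1,-s)+\gamma(s)|\le\tfrac14\gamma(s),\qquad \tfrac34\le\partial_{1}^2f(v_1,-s)\le\tfrac54,\qquad\partial_1f(0,-s)=-\varepsilon\sigma(\log s)b(s). \tag{4.6}$$

*Proof.* For $s>0$, condition (4.1) gives

$$\tfrac12s\gamma(s)\le\phi(s)\le s\gamma(s),\qquad |sb'|\le b,\qquad|s^2b''|\le b,\qquad\phi''\ge c_0b^2/s^2 .$$

By the chain rule there is a constant $C_1$, independent of $\sigma$, such that

$$|\partial_1^i\partial_2^jQ(v)|\le C_1\,b(v_2)^{2-i}|v_2|^{-j}\qquad(i+j\le2,\ v_2\ne0). \tag{4.7}$$

Take $\varepsilon=c_0/(4C_1)$. Then (4.6) follows from (4.7) and the definition of $Q$. Evenness follows because $\chi$ is odd.

By (4.7), $Q=o(|v_2|)$ and $\nabla Q\to0$ as $v_2\to0$, uniformly in $v_1$. Hence $f\in C^1(\mathbb R^2)$ and $\nabla f(0)=0$. For $v_2\neq0$ and $h\in\mathbb R^2$,

$$\langle\nabla^2f(v)h,h\rangle\ge(c_0-2\varepsilon C_1)\Big(h_1^2+\frac{b(v_2)^2}{v_2^2}h_2^2\Big)\ge0 .$$

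So $f$ is convex on each of the two half-planes. Being of class $C^1$, it is convex on $\mathbb R^2$.

It remains to check the modulus. On a bounded set, (4.7) gives $\|\nabla^2f(v)\|\le C\gamma(|v_2|)/|v_2|$ for $v_2\ne0$. Changing $v_2$ by $\tau>0$ therefore changes $\nabla f$ by at most

$$2C\int_0^\tau\frac{\gamma(s)}s\,ds\le\frac{2C}{c_0}\gamma(\tau).$$

Changing $v_1$ by $\tau$ changes $\partial_1f$ by at most $\frac54\tau\le C\gamma(\tau)$. It changes $\partial_2f$ by at most $C\gamma(|v_2|)\min\{1,\tau/|v_2|\}\le C\gamma(\tau)$. □

**Theorem 4.** *Let $\lambda>0$, and let $\gamma$ be admissible with $\gamma(s)/s\to\infty$ as $s\to0$. Let $\rho\in C^2(\mathbb R)$ be even and convex, with $\rho(0)=0$ and $\rho'>0$ on $(0,\infty)$. Assume that*

$$\int_0^1\Big(\frac{\rho'(y)}{\gamma^{-1}(\rho'(y))}\Big)^{1/2}dy=\infty. \tag{4.8}$$

*Then there are an even function $f$ on $\mathbb R^2$ satisfying $(\mathcal B_f)$, whose gradient has modulus $\gamma$, and a nonempty open set $U\subset\mathbb R^2\times\mathbb R^2$, such that the following holds for every initial state in $U$.*

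*(i) For the coercive potential $\Phi(x)=\rho\big((|x_1|-1)_+\big)+\rho(x_2)$, the set of cluster points of the trajectory is the whole segment $S=[-1,1]\times\{0\}$.*

*(ii) For $\Phi(x)=\rho(x_2)$, the trajectory is unbounded.*

*Proof.* In both cases write $\Phi(x)=W(x_1)+\rho(x_2)$. Take $f$ from Lemma 1. The function $\sigma$ will be chosen in Step 2.

**Step 1. An invariant region.** Let $L=\max_{[0,1]}\rho''$. Choose $y_0\in(0,1]$ so small that

$$\frac{\gamma(s)}s>\max\big\{1,\,4\lambda,\,\sqrt{8L/c_0}\big\}\qquad\text{whenever }0<\gamma(s)\le2\rho'(y_0). \tag{4.9}$$

Define

$$U=\big\{(x,v):\ 0<x_2<y_0,\ \ v_2<0,\ \ \tfrac12\rho'(x_2)<\gamma(-v_2)<2\rho'(x_2)\big\}.$$

Consider a trajectory starting in $U$, and put $s(t)=-\dot x_2(t)$. Up to the first exit time from $U$, the coordinate $x_2$ decreases and $s\le\gamma(s)\le2Lx_2$. So neither $x_2$ nor $s$ can vanish at that time. The second component of $(GD)$, together with (4.6) and (4.9), gives

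$$\rho'(x_2)-\tfrac32\gamma(s)\le\dot s\le\rho'(x_2)-\tfrac34\gamma(s).$$

If $\gamma(s)=\frac12\rho'(x_2)$, then $\dot s>0$ and

$$\frac d{dt}\big(\gamma(s)-\tfrac12\rho'(x_2)\big)=\gamma'(s)\dot s+\tfrac12\rho''(x_2)s>0 .$$

If $\gamma(s)=2\rho'(x_2)$, then $\dot s\le-\gamma(s)/4$ and

$$\frac d{dt}\big(\gamma(s)-2\rho'(x_2)\big)\le-\frac{c_0\gamma(s)^2}{4s}+2Ls<0 .$$

Thus the trajectory never leaves $U$, whatever $\sigma$ is.

Put $\bar s(y)=\gamma^{-1}(\rho'(y))$ and $N=2^{1/c_0}$. Since $\gamma(Ns)\ge2\gamma(s)$, we have

$$N^{-1}\bar s(x_2)\le s\le N\bar s(x_2). \tag{4.10}$$

In particular, $x_2$ decreases strictly to $0$.

**Step 2. Choice of $\sigma$.** By (4.8) we can choose inductively $y_0>y_1>y_1'>y_2>y_2'>\cdots$, tending to $0$, such that

$$\int_{y_n'}^{y_n}\big(\rho'(y)/\bar s(y)\big)^{1/2}dy\ge n$$

and the intervals

$$J_n=\big[\log(\bar s(y_n')/N),\ \log(N\bar s(y_n))\big]$$

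are at mutual distance at least $10$. Choose $\sigma$, within the prescribed bounds, with $\sigma=(-1)^n$ on $J_n$.

For large $n$, let $[t_n,t_n']$ be the time interval on which $x_2\in[y_n',y_n]$. By (4.10), $\sigma(\log s(t))=(-1)^n$ on this interval. Also

$$\frac{b(s)}s\ge\Big(\frac{\gamma(s)}{2s}\Big)^{1/2}\ge\Big(\frac{\rho'(x_2)}{4N\bar s(x_2)}\Big)^{1/2}.$$

Changing the variable of integration from $t$ to $x_2$, we obtain

$$\int_{t_n}^{t_n'}b(s(t))\,dt\ge\frac n{2\sqrt N}. \tag{4.11}$$

**Step 3. The drift.** By (4.6), the first component of $(GD)$ can be written as

$$\ddot x_1+A(t)\dot x_1=\varepsilon\sigma(\log s)b(s)-W'(x_1), \tag{4.12}$$

where $A$ is continuous and $\lambda\le A(t)\le\Lambda:=\lambda+2$.

Let $n$ be even, and suppose that $W'(x_1)\le0$ throughout $[t_n,t_n']$. On this interval, variation of constants gives

$$\dot x_1(t)\ge-|\dot x_1(t_n)|\,\mathrm e^{-\lambda(t-t_n)}+\varepsilon\int_{t_n}^t\mathrm e^{-\Lambda(t-\tau)}b(s(\tau))\,d\tau .$$

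Integrating and using (4.11), we find

$$x_1(t_n')-x_1(t_n)\ge\frac{\varepsilon n}{2\Lambda\sqrt N}-\frac{\sup_t|\dot x_1|}\lambda-\frac{\varepsilon\sup_t b(s)}{\Lambda^2}. \tag{4.13}$$

The velocity is bounded, so the right side tends to infinity with $n$. In case (ii) we have $W'=0$, and this proves the assertion.

In case (i) the trajectory is bounded, so (4.13) is false for large even $n$. Hence $W'(x_1)>0$, and thus $x_1>1$, at some time in $[t_n,t_n']$. By symmetry, $x_1<-1$ at some time in $[t_n,t_n']$ for every large odd $n$. Since $x_2\to0$, every point of $S$ is a cluster point. By Theorem 1 there are no others. □

**Corollary 1.** *Let $\dim H\ge2$, $\lambda>0$, $m\ge2$, and let $\gamma$ be admissible. Consider all systems $(GD)$ that satisfy $(\mathcal B_f)$, $(\mathcal B_\Phi)$ and $(\mathcal B_\Phi^m)$, and in which $\nabla f$ has modulus $\gamma$. The following are equivalent:*

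*(a) condition (1.1) holds;*

*(b) every trajectory of every such system converges strongly to a minimizer;*

*(c) every trajectory of every such system with $f$ even and $\Phi$ coercive converges weakly.*

*For $\gamma(s)=s^l$, they hold if and only if $l>(m-1)/(m+1)$.*

*Proof.* Theorem 3 shows that (a) implies (b), and clearly (b) implies (c).

Suppose that (a) fails. Then $\gamma(s)/s\to\infty$ as $s\to0$. Otherwise, by monotonicity, $\gamma(s)\le Cs$, and (1.1) would hold.

Take $\rho(y)=|y|^m/m$ and substitute $y=\gamma(s)^{1/(m-1)}$ in (4.8). By (4.1), the integrand becomes

$$\Big(\frac{\gamma(s)}s\Big)^{1/2}\frac{\gamma(s)^{1/(m-1)}}{m-1}\,\frac{\gamma'(s)}{\gamma(s)}\ \ge\ \frac{c_0}{m-1}\,\gamma(s)^{\frac{m+1}{2(m-1)}}s^{-3/2}.$$

So (4.8) holds. The potential in Theorem 4(i) satisfies $(\mathcal B_\Phi)$ and $(\mathcal B_\Phi^m)$, and therefore (c) fails in $\mathbb R^2$.

For general $H=\mathbb R^2\oplus H'$, let $f$ be independent of the component in $H'$, add $\frac12|x'|^2$ to $\Phi$, and start from $x'=\dot x'=0$. □

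**Corollary 2.** *For every $\lambda>0$ and every admissible $\gamma$ with $\gamma(s)/s\to\infty$ as $s\to0$, conclusion (i) of Theorem 4 holds for a convex coercive potential of class $C^\infty$.*

*Proof.* Since $r/\gamma^{-1}(r)\to\infty$ as $r\to0$, there are $q_j>0$ such that $r/\gamma^{-1}(r)\ge4^j$ for $0<r\le q_j$. Let $\eta\ge0$ be a nonzero smooth function supported in $[1/2,1]$. Define $\rho$ by $\rho(0)=\rho'(0)=0$ and

$$\rho''(y)=\sum_{j\ge0}\kappa_j\,\eta(2^j|y|).$$

If the numbers $\kappa_j>0$ tend to zero fast enough, then $\rho$ is smooth and flat at $0$, and $0<\rho'\le q_j$ on $(0,2^{-j}]$. Each interval $[2^{-j-1},2^{-j}]$ then contributes at least $1/2$ to (4.8). □

We close with two examples and a remark on the role of anisotropy.

*Example 1.* For quadratic growth the critical Hölder exponent is $1/3$. If $l>1/3$, all trajectories converge. For $l=1/3$, Theorem 4 gives one even friction law with two properties. It produces nonconvergent trajectories for $\Phi=\frac12\operatorname{dist}(x,[-1,1]\times\{0\})^2$, and unbounded trajectories for the quadratic form $\Phi=\frac12x_2^2$. If $\gamma$ is admissible and equals $s^{1/3}|\log s|^{-\nu}$ near $0$, then (1.1) holds with $m=2$ exactly when $\nu>2/3$.

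*Example 2.* Both rates in (4.2) are optimal for $0<l<1$. Take $\gamma(s)=s^l$, $\sigma\equiv1$ and $\Phi=|x_2|^m/m$, and start in $U$ with $\dot x_1(0)\ge0$. Step 1 of the proof of Theorem 4 does not use (4.8), so (4.10) holds. It gives

$$x_2(t)\asymp t^{-l/(m-1-l)},\qquad \Phi(x(t))\asymp t^{-\beta},\qquad b(s(t))\asymp t^{-(\beta+1)/2}.$$

By (4.12), $\dot x_1(t)\ge ct^{-(\beta+1)/2}$ for $t\ge1$. When $\beta>1$, it follows that $|x(t)-x_\infty|\ge c't^{-(\beta-1)/2}$.

*Remark 2.* The singularity of $\nabla f$ alone does not cause the loss of convergence. For $f(v)=|v|^{1+l}$ we have $D\ge|\dot x|^{1+l}$. Hölder's inequality and (4.4) then give $\int_{I_j}|\dot x|\,dt\le Ce_j^{1/m}$. So under $(\mathcal B_\Phi)$ and $(\mathcal B_\Phi^m)$ all trajectories have finite length, for every $l\in(0,1]$ and every $m\ge2$.
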